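# Minimum Principle for Optimal Control Problems Subject to Nonlinear Differential-Algebraic Inclusions of Perturbation Index at Most Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove necessary conditions for optimal control problems with pure state constraints, mixed control-state constraints, and a closed control set, in which each algebraic equation of a semiexplicit index-2 system may be replaced by a scalar maximal monotone relation. Dynamics and cost may be nonlinear in the algebraic variable, and nothing is assumed about the number of index changes. Apart from smoothness of the data, the only hypothesis is an integral error bound, which expresses that the perturbation index is at most two. We verify this bound under the rank conditions of Gerdts, taken uniformly in time, and recover his local minimum principles. We also verify it for general monotone relations under a dissipativity condition, for bounded control sets and without mixed constraints. The pointwise Pontryagin inequality is false in this class. It is replaced by an inequality for averages of the Hamiltonian along fast excursions, which in an example is necessary and sufficient for optimality.

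**Key Words.** Optimal control, minimum principle, differential-algebraic inclusions, perturbation index, sliding modes, state constraints.

## 1. Introduction

Minimum principles for differential-algebraic equations (DAEs) are usually proved under a rank condition that fixes the index along the whole solution. De Pinho and Vinter (Ref. 1) treated index one, and Roubíček and Valášek (Ref. 2) treated systems up to index three. Gerdts (Ref. 3, Theorems 3.1 and 3.2) obtained local minimum principles for index two with pure state constraints and either a convex control set or mixed constraints. A global version is given in Ref. 4, and extensions to higher index in Martens (Ref. 5). Kunkel and Mehrmann (Ref. 6) considered unstructured DAEs under constant-rank hypotheses. Li and Ye (Ref. 7) used pointwise calmness conditions. Dmitruk and Osmolovskii (Ref. 8) dispensed with regularity for a mixed inequality constraint.

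In models with friction, relays, or diodes, the index is not fixed. It is two during sticking or contact and one otherwise [cf. Pang and Stewart (Ref. 9)]. Pytlak and Suski (Ref. 10) derived necessary conditions for given sequences of modes. The closest results without such a restriction concern sweeping processes (Refs. 11–13). There, the algebraic variable enters the dynamics linearly, with a coefficient independent of the control, and it does not enter the cost.

We allow the index to change while keeping the full nonlinearity of Ref. 3. On $T=[t_0,t_f]$, consider

$$\dot x(t)=f(t,x(t),y(t),u(t))\quad\text{a.e.},\tag{1}$$

$$y_i(t)\in\gamma_i(g_i(t,x(t)))\quad\text{a.e.},\qquad i=1,\dots,n_y,\tag{2}$$

where each $-\gamma_i$ is a maximal monotone operator on $\mathbb R$. The graph $\{0\}\times\mathbb R$ gives the equation $g_i=0$ of Ref. 3. Other choices give $0\le y_i\perp g_i\ge0$ or $y_i\in-\mathrm{Sgn}(g_i)$.

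We use the following elementary facts. The graph of $\gamma_i$ is closed and nonincreasing, and its domain, range, and values are intervals. If $\gamma_i(w)$ has a smallest [largest] element, then $\gamma_i$ is defined immediately to the right [left] of $w$ and has this element as its one-sided limit.

**Problem 1.1.** Find $x\in W^{1,\infty}(T,\mathbb R^{n_x})$, $y\in L^\infty(T,\mathbb R^{n_y})$, and $u\in L^\infty(T,\mathbb R^{n_u})$ minimizing

$$F:=\varphi(x(t_0),x(t_f))+\int_T f_0(t,x,y,u)\,dt$$

subject to (1)–(2) and

$$(x(t_0),x(t_f))\in\mathcal C,\qquad s(t,x(t))\le0_{n_s}\ \text{ in }T,$$

$$c(t,x(t),y(t),u(t))\le0_{n_c},\qquad u(t)\in\mathcal U(t)\ \text{ a.e. in }T.$$

Throughout, $\mathcal C$ is closed and $\mathcal U$ is measurable with closed values. The function $\varphi$ is $C^1$, $g$ is $C^2$, and $s,s'_x$ are continuous. The functions $f_0,f,c$ are measurable in $t$ and $C^1$ in $(x,y,u)$. On bounded sets, they and their derivatives are bounded and equicontinuous in $(x,y,u)$, uniformly in $t$. We put

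$$G:=g'_t+g'_xf,\qquad M:=G'_y=g'_xf'_y,\qquad \|x\|_{1,1}:=|x(t_0)|+\|\dot x\|_1 .$$

Let $(\hat x,\hat y,\hat u)$ be admissible and let $\hat w:=g(\cdot,\hat x(\cdot))$. The argument $[t]$ denotes evaluation along this solution. Fix $L$ larger than the $L^\infty$-norms of all components of $(\hat y,\hat u)$.

A *trial function* is a tuple $q=(x,w,y,u)$, where $x,w$ are absolutely continuous, $y,u$ are measurable with components in $[-L,L]$, and $y_i\in\gamma_i(w_i)$, $u\in\mathcal U(t)$ hold a.e. Its *defect* is

$$\Delta(q):=|g(t_0,x(t_0))-w(t_0)|+\int_T\big(|f-\dot x|+|G-\dot w|+|c^+|\big)\,dt,\tag{3}$$

with $f,G,c$ evaluated at $(t,x,y,u)$. The defect vanishes exactly if $w=g(\cdot,x)$ and (1), (2), and the mixed constraints hold. We use the metric

$$d(q,\tilde q):=\|x-\tilde x\|_{1,1}+\|w-\tilde w\|_{1,1}+\|y-\tilde y\|_1+\|u-\tilde u\|_1 .$$

Let $X_0$ be the closed set of all $x_0$ such that each $\gamma_i(g_i(t_0,x_0))$ meets $[-L,L]$. These are the consistent initial values. Put $\mathcal C_0:=\mathcal C\cap(X_0\times\mathbb R^{n_x})$.

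We call $\hat q=(\hat x,\hat w,\hat y,\hat u)$ an *$L$-local minimum* if it minimizes $F$ among the admissible trial functions of defect zero in some $d$-neighborhood. A strong local minimum, that is, a local minimum with respect to $\|x-\hat x\|_\infty$, is $L$-local for every $L$. Weak local minima are treated in Theorem 4.1.

**Assumption 1.1.** There are $K,\delta>0$ such that, for every trial function $q$ with $d(q,\hat q)\le\delta$ and $x(t_0)\in X_0$, there is a trial function $\tilde q$ with

$$\Delta(\tilde q)=0,\qquad \tilde x(t_0)=x(t_0),\qquad d(q,\tilde q)\le K\Delta(q).$$

The defect measures the perturbation $w-g$ of (2) together with one derivative. Assumption 1.1 is therefore an $L^1$ version of perturbation index at most two in the sense of Hairer, Lubich, and Roche (Ref. 14). It involves neither the pure state constraints nor the boundary conditions.

Our main result, Theorem 3.1, is a minimum principle under Assumption 1.1. It admits set constraints and mixed constraints together and requires no convexity. To our knowledge, it is the first such principle for (1)–(2) with nonlinear dependence on $y$ and no hypothesis on the switching structure.

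The use of Ekeland's principle with exact penalization of the dynamics goes back to Clarke (Ref. 15). Our dissipativity condition is modeled on the conditions of Dupuis and Ishii (Ref. 16) and of Krejčí and Vladimirov (Ref. 17) for Lipschitz continuity of Skorokhod maps. Averaging velocities into motions along an interface is familiar from two-domain control problems (Ref. 18).

Section 2 constructs the multipliers, and Section 3 proves the minimum principle. Section 4 gives two sufficient conditions for Assumption 1.1. An example and conclusions follow.

## 2. Approximate Necessary Conditions and Multipliers

We use Ekeland's principle (Ref. 19) in the following form. If $P$ is continuous on a complete metric space and $P(a)\le\inf P+\varepsilon$, then for each $k>0$ there is $b$ with $d(a,b)\le k\varepsilon$ and $P+d(\cdot,b)/k\ge P(b)$.

In Sections 2 and 3, we attach to each trial function a vector $e$ with $(x(t_0),e)\in\mathcal C_0$ and add $|e-\tilde e|$ to the metric. The resulting space is complete. We put $\hat e:=\hat x(t_f)$ and evaluate $\varphi$ at $(x(t_0),e)$. For $p\ge2$, define

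$$A_k(q):=(F(q)-F(\hat q)+k^{-2})^+,$$

$$\Psi_{k,p}(q):=\Big(A_k(q)^p+|x(t_f)-e|^p+\sum_i\int_T s_i^+(t,x(t))^p\,dt\Big)^{1/p}.$$

Let $\Psi_{k,\infty}$ be the corresponding maximum. Given $K_1>0$, let $\Delta_p$ arise from (3) by replacing each of the four norms by

$$\rho(r):=K_1\sqrt{|r|^2+p^{-2}}.$$

The functions $r\mapsto\rho(r)$ and $r\mapsto\rho(r^+)$ are $C^1$, with gradients bounded by $K_1$.

**Theorem 2.1.** Let $\hat q$ be an $L$-local minimum satisfying Assumption 1.1. Then there are $K_1$ and a ball $\mathcal B'$ around $\hat q$ with the following property. For all large $k$, there are $p=p_k$ and $q_k$ such that $d(q_k,\hat q)\le2/k$ and, with $P_k:=\Psi_{k,p}+\Delta_p$,

$$\Psi_{k,p}(q_k)\ge\tfrac12\Psi_{k,\infty}(q_k)>0,\tag{4}$$

$$P_k(q)\ge P_k(q_k)-(2/k)\,d(q,q_k)\quad\text{for all }q\in\mathcal B'.\tag{5}$$

**Proof.** Let $\mathcal B$ be a closed ball around $\hat q$ in which minimality and Assumption 1.1 apply. Let $\mathcal B_0$ be its closed subset on which $\Delta=0$. Minimality gives $\Psi_{k,\infty}>0$ on $\mathcal B_0$, while $\Psi_{k,\infty}(\hat q)=k^{-2}$. Ekeland's principle yields $\bar q_k\in\mathcal B_0$ with $d(\bar q_k,\hat q)\le1/k$ and

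$$\Psi_{k,\infty}+d(\cdot,\bar q_k)/k\ \ge\ a_k:=\Psi_{k,\infty}(\bar q_k)>0\quad\text{on }\mathcal B_0 .$$

The functions $\Psi_{k,p}$, $2\le p\le\infty$, have a common Lipschitz constant $\ell$ on $\mathcal B$. The states in $\mathcal B_0$ are bounded and equi-Lipschitz. Hence $\Psi_{k,p}\to\Psi_{k,\infty}$ uniformly on $\mathcal B_0$ as $p\to\infty$.

Since $\Delta$ is Lipschitz on $\mathcal B$ and $\Delta(\hat q)=0$, there is a smaller closed ball $\mathcal B'$ whose elements $q$ have corrections $\tilde q\in\mathcal B_0$, with the same $e$. Put $K_1:=K(\ell+1)$. For fixed large $k$ and $p\to\infty$, we obtain, uniformly on $\mathcal B'$,

$$\Psi_{k,p}(q)+\Delta_p(q)+d(q,\bar q_k)/k\ \ge\ \Psi_{k,p}(\tilde q)+d(\tilde q,\bar q_k)/k\ \ge\ a_k-o(1).$$

At $q=\bar q_k$, the left side is $a_k+o(1)$. Applying Ekeland's principle to the left side gives $q_k$ satisfying (5), with $d(q_k,\bar q_k)\to0$ as $p\to\infty$. Both $\Psi_{k,p}(q_k)$ and $\Psi_{k,\infty}(q_k)$ then tend to $a_k$, so a sufficiently large $p$ has all the required properties. □

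Write $q_k=(x^k,w^k,y^k,u^k,e^k)$, $\Psi:=\Psi_{k,p}(q_k)$, and $E:=x^k(t_f)-e^k$. With all data evaluated along $q_k$, the derivatives of the outer functions in $P_k$ are

$$l_0^k:=(A_k/\Psi)^{p-1},\qquad \nu^k:=|E|^{p-2}E/\Psi^{p-1},\qquad d\mu_i^k:=(s_i^+/\Psi)^{p-1}dt,$$

$$\lambda_f^k:=\nabla\rho(f-\dot x^k),\qquad\lambda_g^k:=\nabla\rho(G-\dot w^k),\qquad\eta^k:=\nabla\rho(c^+),$$

$$\zeta^k:=\nabla\rho\big(g(t_0,x^k(t_0))-w^k(t_0)\big).$$

The last four are bounded by $K_1$. Hölder's inequality shows that $m_k:=l_0^k+|\nu^k|+\sum_i\mu_i^k(T)$ is bounded. Moreover,

$$\Psi=l_0^kA_k+|\nu^k||E|+\sum_i\int_T s_i^+\,d\mu_i^k\le m_k\Psi_{k,\infty}(q_k),$$

so $m_k\ge1/2$ by (4).

We pass to a subsequence along which $(y^k,u^k)\to(\hat y,\hat u)$ a.e. and all multipliers converge. The convergence is weak* in $L^\infty$ for $(\lambda_f^k,\lambda_g^k,\eta^k)$ and weak* in the sense of measures for $\mu^k$. The limits, written without the index $k$, satisfy

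$$l_0+|\nu|+\sum_i\mu_i(T)\ge1/2.\tag{6}$$

## 3. Minimum Principle

As in Ref. 3, the Hamiltonian and the augmented Hamiltonian are

$$\mathcal H:=l_0f_0+\lambda_f^\top f+\lambda_g^\top G,\qquad\hat{\mathcal H}:=\mathcal H+\eta^\top c.$$

In $\mathcal H(t;y,u)$, $G(t;y,u)$, and similar expressions, the omitted arguments are $\hat x(t)$ and the multipliers at time $t$.

Put $Y_i(t):=\gamma_i(\hat w_i(t))$. We call the index $i$ *sliding* at $t$ if $\hat y_i(t)\in\operatorname{int}Y_i(t)$. We call it *free* at $t$ if $\gamma_i$ is a single-valued, hence continuous, function near $\hat w_i(t)$. Let $O_i$ be the relatively open set of all $t\in T$ such that $\gamma_i$ is a $C^1$ function near $\hat w_i(t)$.

**Definition 3.1.** An *excursion* at $t$ is a measurable pair $(\mathsf y,\mathsf u)$ on $[0,1]$ with components in $(-L,L)$, with $\mathsf u\in\mathcal U(t)$ and $c(t;\mathsf y,\mathsf u)\le0$, such that

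$$W(\sigma):=\int_0^\sigma\big(G(t;\mathsf y,\mathsf u)-G[t]\big)\,d\sigma'$$

has the following properties for each $i$:

- (E1) $\mathsf y_i(\sigma)$ minimizes $a\mapsto W_i(\sigma)a$ over $Y_i(t)$, for a.e. $\sigma$;
- (E2) $\mathsf y_i\equiv\hat y_i(t)$ unless $i$ is sliding;
- (E3) $W_i(1)=0$ unless $i$ is free.

Condition (E1) is (2) seen on a fast time scale. An excursion may leave a sliding surface, with $y_i$ at the corresponding endpoint of $Y_i(t)$, but it has to return.

We denote by $N_S$ the limiting normal cone to a closed set $S$. Its graph is closed. If $P$ is $C^1$ and $P+\varepsilon|\cdot-a|$ has a local minimum on $S$ at $a$, then $\operatorname{dist}(-\nabla P(a),N_S(a))\le\varepsilon$ (Ref. 20).

**Theorem 3.1. Minimum Principle.** Let $(\hat x,\hat y,\hat u)$ be an $L$-local minimum of Problem 1.1, and let Assumption 1.1 hold for this $L$. Then there are $l_0\ge0$, $\zeta\in\mathbb R^{n_y}$, $\lambda_f\in BV(T,\mathbb R^{n_x})$, $\lambda_g\in L^\infty(T,\mathbb R^{n_y})$, $\eta\in L^\infty(T,\mathbb R^{n_c})$, and finite nonnegative measures $\mu_i$ with the following properties.

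(i) Nontriviality: $l_0+|\lambda_f(t_f)|+\sum_i\mu_i(T)>0$.

(ii) Adjoint equations:

$$\lambda_f(t)=\lambda_f(t_f)+\int_t^{t_f}\hat{\mathcal H}'_x[\tau]^\top d\tau+\sum_i\int_{(t,t_f]}s'_{i,x}[\tau]^\top d\mu_i(\tau),\tag{7}$$

where $(t,t_f]$ is replaced by $T$ if $t=t_0$, and

$$\hat{\mathcal H}'_{y_i}[t]=0\quad\text{for a.e. $t$ at which $i$ is sliding.}\tag{8}$$

On $O_i$, the function $\lambda_{g,i}$ is locally Lipschitz and

$$\dot\lambda_{g,i}(t)=-\gamma_i'(\hat w_i(t))\,\hat{\mathcal H}'_{y_i}[t]\quad\text{a.e.}\tag{9}$$

(iii) Transversality conditions:

$$\big(-\lambda_f(t_0)-g'_x[t_0]^\top\zeta,\ \lambda_f(t_f)\big)\in l_0\nabla\varphi+N_{\mathcal C_0}(\hat x(t_0),\hat x(t_f)).\tag{10}$$

Moreover, $\lambda_{g,i}(t_0)=\zeta_i$ if $t_0\in O_i$, and $\lambda_{g,i}(t_f)=0$ if $t_f\in O_i$.

(iv) Local optimality condition: $-\hat{\mathcal H}'_u[t]^\top\in\overline{\operatorname{conv}}\,N_{\mathcal U(t)}(\hat u(t))$ a.e.

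(v) Complementarity conditions: $\eta\ge0$ and $\eta^\top c[t]=0$ a.e., and $\mu_i$ is supported in $\{t:s_i[t]=0\}$.

(vi) Excursion condition: for a.e. $t$ and every excursion at $t$,

$$\int_0^1\mathcal H(t;\mathsf y(\sigma),\mathsf u(\sigma))\,d\sigma\ \ge\ \mathcal H[t].\tag{11}$$

**Proof.** We use the multipliers of Section 2. Let $\hat{\mathcal H}^k$ denote the augmented Hamiltonian along $q_k$, with the $k$th multipliers. The derivatives of the data along $q_k$ are bounded and converge a.e. Hence the derivatives of $\hat{\mathcal H}^k$ converge weak* to those of $\hat{\mathcal H}$. The support condition in (v) holds because $x^k\to\hat x$ uniformly and $\mu_i^k$ is carried by $\{s_i(t,x^k(t))>0\}$.

(a) *Variations of $x$.* Let $\xi$ be Lipschitz with $\xi(t_0)=0$. Replace $x^k$ by $x^k\pm\theta\xi$ in (5), let $\theta\downarrow0$, and then let $k\to\infty$. This gives

$$\nu^\top\xi(t_f)+\int_T\big(\hat{\mathcal H}'_x\xi-\lambda_f^\top\dot\xi\big)dt+\sum_i\int_T s'_{i,x}\xi\,d\mu_i=0.$$

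By Fubini's theorem, $\lambda_f$ has a representative satisfying (7) with $\lambda_f(t_f)=\nu$. Now (6) gives (i).

Next, add constant vectors to $x^k$ and $e^k$. Then $P_k$ becomes a $C^1$ function of $(x(t_0),e)$. By (5), its negative gradient at $(x^k(t_0),e^k)$ is within $O(1/k)$ of the normal cone to $\mathcal C_0$. The gradient converges to

$$l_0\nabla\varphi+\big(g'_x[t_0]^\top\zeta+\lambda_f(t_0),\,-\nu\big),$$

which proves (10).

(b) *Variations of $w_i$.* Let $\phi$ be Lipschitz with compact support in $O_i$. On this support, replace $(w_i^k,y_i^k)$ by $(w_i^k\pm\theta\phi,\gamma_i(w_i^k\pm\theta\phi))$. For large $k$ and small $\theta$, this is a trial function at distance $O(\theta)$ from $q_k$, uniformly in $k$. The same two limits give

$$\int_T\big(\gamma_i'(\hat w_i)\hat{\mathcal H}'_{y_i}\phi-\lambda_{g,i}\dot\phi\big)dt-\zeta_i\phi(t_0)=0.$$

This yields (9) and the boundary values in (iii).

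(c) *Variations of $y$ and $u$.* For a.e. $t$, the pair $(y^k(t),u^k(t))$ minimizes

$$l_0^kf_0+\rho(f-\dot x^k)+\rho(G-\dot w^k)+\rho(c^+)+(2/k)\big(|y-y^k(t)|+|u-u^k(t)|\big)$$

over all $y_i\in\gamma_i(w_i^k(t))$ and $u\in\mathcal U(t)$ with components in $[-L,L]$. Here the data are evaluated at $(t,x^k(t),y,u)$. Indeed, otherwise a measurable selection lowers this expression by a fixed amount on a set of positive measure. Using it on a subset of small measure contradicts (5).

Fix $t$ at which this holds for all $k$, all pointwise constraints and bounds hold, and $(y^k,u^k)(t)\to(\hat y,\hat u)(t)$. For large $k$, the bound $L$ is inactive. If $i$ is sliding, then $y_i^k(t)\in\operatorname{int}Y_i(t)$, and monotonicity forces $w_i^k(t)=\hat w_i(t)$. Hence

$$|(\hat{\mathcal H}^k)'_{y_i}|\le2/k\ \text{ for sliding }i,\qquad\operatorname{dist}\big(-\nabla_u\hat{\mathcal H}^k,N_{\mathcal U(t)}(u^k(t))\big)\le2/k.$$

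Also $\eta^k(t)\ge0$, and $\eta_j^k(t)=0$ for large $k$ if $c_j[t]<0$. Thus every cluster point of $(\lambda_f^k,\lambda_g^k,\eta^k)(t)$ satisfies (8), (iv), and the conditions on $\eta$ at $t$.

(d) *Excursions.* Put $\mathcal U_L:=\mathcal U\cap[-L,L]^{n_u}$, and let $r_f^k:=f-\dot x^k$ and $r_g^k:=G-\dot w^k$ along $q_k$. After discarding a further null set, $t\in(t_0,t_f)$ is a Lebesgue point of all $y^k,u^k,r_f^k,r_g^k$ and of the maps

$$\tau\mapsto(f_0,f,G,c)(\tau,\cdot),\qquad\tau\mapsto\operatorname{dist}(\cdot,\mathcal U_L(\tau)).$$

These maps take values in the continuous functions on a large closed ball. The null set does not depend on any excursion.

Take an excursion at $t$ and put

$$X(\sigma):=\int_0^\sigma\big(f(t;\mathsf y,\mathsf u)-f[t]\big)d\sigma',\qquad I_0:=\int_0^1\big(f_0(t;\mathsf y,\mathsf u)-f_0[t]\big)d\sigma.$$

For $R>0$, extend $(X,W)$ affinely on $[1,1+R]$ so that it ends at zero, and by zero outside $[0,1+R]$. For small $h>0$ and $\sigma=(\tau-t)/h$, define

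$$x(\tau):=x^k(\tau)+hX(\sigma),\qquad w(\tau):=w^k(\tau)+hW(\sigma).$$

Let $(y^*,u^*)(\tau)$ equal $(\mathsf y,\mathsf u)(\sigma)$ on $[t,t+h]$ and $(y^k,u^k)(\tau)$ elsewhere. Let $u(\tau)$ be a measurable nearest point to $u^*(\tau)$ in $\mathcal U_L(\tau)$. Let $y_i(\tau)$ be the nearest point to $y_i^*(\tau)$ in $\gamma_i(w_i(\tau))$.

Below, $\omega_k$ denotes quantities that tend to zero as $k\to\infty$ and do not depend on $h$ or $R$. We claim that, for large $k$ and small $h$, these formulas define a trial function $q$ with

$$\limsup_{h\downarrow0}\frac1h\int_t^{t+h}\big(|y-y^*|+|u-u^*|\big)d\tau\le\omega_k,\qquad\lim_{h\downarrow0}\frac1h\int_{t+h}^{t+h+Rh}|y-y^k|\,d\tau=0.\tag{12}$$

For $u$, this follows from the choice of $t$. If $i$ is free, then $y_i$ and $y_i^k$ tend to $y_i^k(t)$ uniformly on $[t,t+h+Rh]$ as $h\downarrow0$. Since $y_i^k(t)\to\hat y_i(t)$, the claim holds for this component.

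If $i$ is not free, then by (E3) the pair $(w_i,y_i)$ is changed only on $[t,t+h]$. There are three cases.

- Where $W_i=0$, the value $y_i$ lies between $y_i^*$ and $y_i^k(\tau)$.
- Where $W_i>0$, condition (E1) gives $y_i^*=\min Y_i(t)\in(-L,L)$. For small $h$,
 $$w_i^k(\tau)<w_i(\tau)\le\hat w_i(t)+|w_i^k(t)-\hat w_i(t)|+1/k.$$
 Hence $\gamma_i(w_i(\tau))$ is nonempty and contained in $[y_i^*-\omega_k,\,y_i^k(\tau)]$.
- The case $W_i<0$ is symmetric.

In each case, $y_i$ is defined, $|y_i|\le L$, and $|y_i-y_i^*|\le\omega_k+|y_i^k(\tau)-y_i^*|$. If $i$ is not sliding, this and (E2) give (12). If $i$ is sliding, then $y_i^k(\tau)\in\operatorname{int}Y_i(t)$, and hence $w_i^k(\tau)=\hat w_i(t)$, on a set of density one at $t$. On this set, (E1) gives $|y_i-y_i^*|\le\omega_k$. The claim follows.

We now estimate $(P_k(q)-P_k(q_k))/h$ as $h\downarrow0$. The endpoint terms are unchanged, and the state-constraint integrals change by $O(h^2)$. By (12), $\Psi_{k,p}$ therefore contributes at most $l_0^kI_0+\omega_k$.

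On $[t,t+h]$, the new residual $f-\dot x$ differs from $r_f^k$ by

$$\big(f(\tau,x,y,u)-f(t;\mathsf y,\mathsf u)\big)-\big(f(\tau,x^k,y^k,u^k)-f[t]\big).$$

In the limit, the mean modulus of this difference is at most $\omega_k$. The same holds for the change of $G-\dot w$ and for the new value of $c^+$. Since $\rho$ has Lipschitz constant $K_1$, independent of $k$, and is minimal at zero, this part of $\Delta_p$ contributes at most $\omega_k$.

On the return interval, the contribution of $\Delta_p$ tends to

$$R\big[\rho(r_f^k(t)+X(1)/R)-\rho(r_f^k(t))\big]+R\big[\rho(r_g^k(t)+W(1)/R)-\rho(r_g^k(t))\big].$$

Finally, $\limsup_{h\downarrow0}d(q,q_k)/h$ is bounded independently of $k$ and $R$. We insert $q$ into (5), let $h\downarrow0$, and then let $R\to\infty$. The result is

$$l_0^kI_0+\lambda_f^k(t)^\top X(1)+\lambda_g^k(t)^\top W(1)\ge-\omega_k.$$

Thus every cluster point of the multipliers at $t$ satisfies (11) for every excursion.

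(e) *Passage to the weak limit.* For the limit $l_0$, let $\Lambda(t)$ be the set of all vectors $(\lambda_f,\lambda_g,\eta)$ satisfying (8), (iv), (11), and the conditions on $\eta$ at $t$. This set is closed and convex. By (c) and (d), the distance from the bounded sequence $(\lambda_f^k,\lambda_g^k,\eta^k)(t)$ to $\Lambda(t)$ tends to zero for a.e. $t$. By Mazur's lemma, suitable convex combinations of tails of the sequence converge a.e. to its weak* limit. This limit therefore lies in $\Lambda(t)$ a.e. □

The simplest excursions give explicit inequalities. Call $(y,u)$ *allowed* at $t$ if its components lie in $(-L,L)$, $u\in\mathcal U(t)$, $c(t;y,u)\le0$, $y_i\in Y_i(t)$ for sliding $i$, and $y_i=\hat y_i(t)$ otherwise.

**Corollary 3.1.** Under the assumptions of Theorem 3.1, the following statements hold for a.e. $t$.

(i) If $(y,u)$ is allowed and $G_i(t;y,u)=G_i[t]$ for all $i$ that are not free, then $\mathcal H(t;y,u)\ge\mathcal H[t]$.

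(ii) Let $i$ be sliding and let all other indices be free. Let $(y,u_1)$ and $(y,u_2)$ be allowed, with $y_i$ an endpoint of $Y_i(t)$ and $G_i(t;y,u_1)>0>G_i(t;y,u_2)$. Then

$$\frac{\mathcal H(t;y,u_1)-\mathcal H[t]}{|G_i(t;y,u_1)|}+\frac{\mathcal H(t;y,u_2)-\mathcal H[t]}{|G_i(t;y,u_2)|}\ge0.\tag{13}$$

**Proof.** Constant excursions give (i). Where $i$ is sliding, $\hat w_i$ takes only countably many values, so $G_i[t]=\dot{\hat w}_i(t)=0$ a.e. there. For (ii), apply $u_1$ and $u_2$ for durations proportional to $1/|G_i|$. Start with $u_1$ at the lower endpoint and with $u_2$ at the upper endpoint. □

**Remark 3.1.** For equations $g=0$, all indices are always sliding. Then (8) is the algebraic adjoint equation of Ref. 3, and Corollary 3.1(i) is the minimum condition on the hidden constraint $G=0$ known from Refs. 2 and 4. Inequality (13) has no counterpart for equations.

## 4. Regularity

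We first show that Theorem 3.1 contains the principles of Ref. 3. A weak local minimum is a local minimum in $W^{1,\infty}\times L^\infty\times L^\infty$.

**Theorem 4.1. Equations of Index Two.** Let (2) be the equation $g=0$, and let $(\hat x,\hat y,\hat u)$ be a weak local minimum. Assume one of the following:

(i) $n_c=0$ and $M[t]^{-1}$ is essentially bounded;

(ii) $\mathcal U=\mathbb R^{n_u}$, $c'_u[t]$ has full row rank with essentially bounded pseudoinverse $S(t)$, and $\hat M:=g'_x(f'_y-f'_uSc'_y)[t]$ has an essentially bounded inverse.

Then the hypotheses of Theorem 3.1 hold after intersecting $\mathcal U(t)$ with a neighborhood of $\hat u(t)$ and adding mixed constraints that are inactive along the solution.

**Proof.** Let $\Pi:=I-Sc'_u[t]$, with $\Pi=I$ in case (i). Introduce the coordinates

$$v:=\Pi(u-\hat u),\qquad a:=\big(y-\hat y,\ c'_u[t](u-\hat u)\big),$$

so that $y=\hat y+a_1$ and $u=\hat u+v+Sa_2$. Let $\chi(t,x,v,a):=(G,\,c-c[t])$. Along the solution,

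$$\chi'_a=\begin{pmatrix}g'_xf'_y&g'_xf'_uS\\ c'_y&I\end{pmatrix}$$

has an essentially bounded inverse.

The contraction mapping theorem gives arbitrarily small $r_1,r_2>0$, independent of $t$, with the following property. For $|x-\hat x(t)|,|v|,|\xi|_\infty\le r_2$, the equation $\chi=(0,\xi)$ has a solution $\alpha(t,x,v,\xi)$ with $|\alpha|_\infty\le r_1$. This solution is measurable in $t$ and uniformly Lipschitz in the other variables, and

$$|a-\alpha|\le C\,|\chi(t,x,v,a)-(0,\xi)|\quad\text{if }|a|_\infty\le2r_1.\tag{14}$$

Restrict $\mathcal U(t)$ by $|v|\le r_2$. Add, componentwise, the mixed constraints $|a|_\infty\le r_1$ and $|c-c[t]|_\infty\le r_2$. For small $r_1,r_2$, the weak minimum is an $L$-local minimum of the new problem.

Let $q$ be a nearby trial function with $x(t_0)\in X_0$. Necessarily $w=0$. Let $\xi(t)$ be the projection of $c(t,x,y,u)-c[t]$ onto the box $\{|\xi|_\infty\le r_2,\ \xi\le-c[t]\}$. Then $|a-\alpha(t,x,v,\xi)|$ is bounded by a constant times the integrand of the new defect. For $|a|_\infty\le2r_1$, this is (14). Otherwise, the integrand is at least $r_1$, while $a$ is bounded.

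Now solve (1) from $x(t_0)$ with the feedback $\tilde a=\alpha(t,\tilde x,v(t),\xi(t))$ and unchanged $v$. For small $\delta$, Gronwall's lemma gives a solution on $T$ with $d(q,\tilde q)\le K\Delta(q)$. It satisfies the set constraints, the mixed constraints, and $G=0$. Since $g(t_0,x(t_0))=0$, it also satisfies $g=0$. □

The added constraints have zero multipliers, and the normal cone at $\hat u(t)$ is unchanged. For convex $\mathcal U$, condition (iv) is the variational inequality of Ref. 3.

For the boundary conditions $\psi=0$ of Ref. 3, the set $\mathcal C_0$ is defined by $\psi=0$ and $g(t_0,\cdot)=0$. If the Jacobian of these equations has full row rank, then $N_{\mathcal C_0}$ is its row space, and (10) gives the transversality conditions of Ref. 3. If not, the conclusions of Ref. 3 hold trivially with a vanishing combination of the rows.

Hence Theorems 3.1 and 3.2 of Ref. 3 follow, the latter with a bounded pseudoinverse. Some uniformity of this kind is needed: minimizing $-\int_0^1u\,dt$ subject to $tu\le0$ forces $\eta=l_0/t$.

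We turn to general relations (2).

**Definition 4.1.** A set of $m\times m$ matrices is *dissipative* if there are a norm $V$ on $\mathbb R^m$ and $\kappa>0$ such that each of its elements $M$ satisfies

$$\operatorname{sgn}(v_i)\,(M^\top\lambda)_i\ge\kappa\quad\text{whenever }\lambda\in\partial V(v),\ v_i\ne0.\tag{15}$$

For $m=1$, this means that $M$ has a positive lower bound. More generally, $V(v)=\sum_i d_i|v_i|$ with $d_i>0$ works if $d_iM_{ii}-\sum_{j\ne i}d_j|M_{ji}|\ge\kappa$ for all $i$. Inequality (15) is preserved under averaging of matrices. With $\kappa/2$ in place of $\kappa$, it is preserved under small perturbations.

**Lemma 4.1.** Let $D\subset\mathbb R^m$ be a compact box, and let $V_D$ be the distance to $D$ in the norm $V$. Let $v$ be absolutely continuous with $\dot v=M(t)b+r$, where $M(t)$ satisfies (15). Suppose that $b_i(v_i-a_i)\le0$ a.e., for all $i$ and all $a\in D$. Then

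$$(d/dt)V_D(v)\le-\kappa|b|_1+V(r)\quad\text{a.e.}$$

**Proof.** Fix a time at which $v$ and $V_D(v)$ are differentiable. By convexity, the derivative of $V_D(v)$ equals $\lambda^\top\dot v$ for every $\lambda\in\partial V_D(v)$.

For $\varepsilon>0$, take $\lambda^\varepsilon\in\partial V_D(v-\varepsilon b)$ and a nearest point $a^\varepsilon\in D$ to $v-\varepsilon b$. Then $\lambda^\varepsilon\in\partial V(v-\varepsilon b-a^\varepsilon)$. If $b_i\ne0$, the $i$th component of this argument is nonzero, with sign opposite to that of $b_i$. Thus $(\lambda^\varepsilon)^\top Mb\le-\kappa|b|_1$ and $(\lambda^\varepsilon)^\top r\le V(r)$. A cluster point as $\varepsilon\downarrow0$ lies in $\partial V_D(v)$ and gives the assertion. □

**Theorem 4.2. Monotone Relations.** Let $n_c=0$ and let the sets $\mathcal U(t)$ be uniformly bounded. Suppose that $T$ is divided into finitely many closed intervals $T_j$, with index sets $J_j$, such that:

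(i) for $i\notin J_j$, $\gamma_i$ is a Lipschitz function near $\hat w_i(T_j)$;

(ii) the $J_j\times J_j$ submatrices of $M(t,\hat x(t),y,u)$, for $t\in T_j$, $y\in\prod_i\operatorname{ran}\gamma_i$, and $u\in\mathcal U(t)$, form a dissipative set.

Then Assumption 1.1 holds for every sufficiently large $L$.

**Proof.** (a) *Truncation.* Let $V_j$ be the norms in (ii), with a common constant $\kappa$. Since $\hat y$ is bounded and the graphs are closed, $\hat w_i(T)$ is a compact subinterval of $\operatorname{dom}\gamma_i$. Choose $r_1>0$ such that the intervals

$$D_i:=\{w\in\operatorname{dom}\gamma_i:\operatorname{dist}(w,\hat w_i(T))\le r_1\}$$

are compact and (i) holds on closed $r_1$-neighborhoods.

Choose $L_0$ bounding $\hat y$ and $\mathcal U$, such that $\gamma_i(w)$ meets $[-L_0,L_0]$ for all $w\in D_i$. Let $C_0$ bound $V_j(G_{J_j})$ for $|x-\hat x(t)|\le r_1$, $|y|_\infty\le L_0$, and $u\in\mathcal U(t)$. Fix

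$$L>L_0+2C_0/\kappa.$$

Choose $r_2\le r_1$ such that the submatrices in (ii) satisfy (15) with $\kappa/2$ whenever $|x-\hat x(t)|\le r_2$ and $|y|_\infty\le L$.

Let $\gamma_i^L(w)$ be the projection of $\gamma_i(w)$ onto $[-L,L]$, extended by $L$ to the left of the domain and by $-L$ to its right. Then $-\gamma_i^L$ is maximal monotone. The values of $\gamma_i^L$ lie in $\operatorname{ran}\gamma_i$, and $\gamma_i^L(w)\subset\gamma_i(w)$ for $w\in D_i$.

Let $q$ be a trial function with $d(q,\hat q)\le\delta\le r_2$ and $x(t_0)\in X_0$. We keep its control $u$. On $T_j$, write $J=J_j$ and $z=(x,w)$. Define $\Phi(t,z,y_J)$ as $(f,G)$ with two substitutions:

- $x$ is projected onto the $r_2$-ball around $\hat x(t)$;
- for $i\notin J$, $y_i$ is the value of $\gamma_i$ at the projection of $w_i$ onto $[\hat w_i(t)-r_2,\hat w_i(t)+r_2]$.

For $|y_J|_\infty\le L$, this map is bounded and Lipschitz in $(z,y_J)$, with constants independent of $q$. The trial function satisfies

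$$\dot z=\Phi(t,z,y_J)+r,\qquad y_i\in\gamma_i^L(w_i)\quad(i\in J),\tag{16}$$

with $\|r\|_1\le\Delta(q)$.

(b) *Stability.* Let $(z,y_J)$ and $(\tilde z,\tilde y_J)$ satisfy the differential equation in (16), with residuals $r$ and $0$, on a subinterval of $T_j$ starting at $\tau$. Suppose that $y_i,\tilde y_i\in\operatorname{ran}\gamma_i^L$ and $(w_i-\tilde w_i)(y_i-\tilde y_i)\le0$ for $i\in J$.

Put $v=(w-\tilde w)_J$ and $b=y_J-\tilde y_J$. The mean-value formula gives $\dot v=\bar Mb+r'$, where $\bar M$ satisfies (15) with $\kappa/2$ and $|r'|\le C|z-\tilde z|+|r|$. Lemma 4.1 with $D=\{0\}$ yields

$$\int_\tau^t|b|_1\le C|z(\tau)-\tilde z(\tau)|+C\int_\tau^t\big(|z-\tilde z|+|r|\big).$$

Also $|\dot z-\dot{\tilde z}|\le C(|z-\tilde z|+|b|_1)+|r|$. Gronwall's lemma now gives

$$\|z-\tilde z\|_{1,1}+\|y_J-\tilde y_J\|_1\le C\big(|z(\tau)-\tilde z(\tau)|+\|r\|_1\big).\tag{17}$$

(c) *Existence.* The Yosida approximation $y=\gamma_i^\varepsilon(w)$, defined by $y\in\gamma_i^L(w+\varepsilon y)$, is a nonincreasing Lipschitz function. For any initial value, the equation $\dot z=\Phi(t,z,\gamma^\varepsilon(w_J))$ therefore has a solution $(z^\varepsilon,y_J^\varepsilon)$ on $T_j$. These solutions are bounded, and the $z^\varepsilon$ are equi-Lipschitz.

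Apply (17) to such a solution and its translate by $h$. The initial values differ by $O(h)$. The residual is bounded by the supremum of $|\Phi(t+h,\cdot)-\Phi(t,\cdot)|$ over a fixed compact set. Its integral tends to zero with $h$, by continuity of translations in the Bochner space $L^1$. Thus $\|y_J^\varepsilon(\cdot+h)-y_J^\varepsilon\|_1\to0$ uniformly in $\varepsilon$.

By the Kolmogorov–Riesz and Arzelà–Ascoli theorems, a subsequence converges as $\varepsilon\downarrow0$, a.e. in $y_J$ and uniformly in $z$. Since the graphs are closed, the limit solves (16) with $r=0$.

Start from $(x(t_0),g(t_0,x(t_0)))$ and solve successively on the intervals $T_j$. By (17), the resulting tuple $\tilde q$ satisfies $d(q,\tilde q)\le K\Delta(q)$. For small $\delta$, the projections in $\Phi$ are therefore inactive. Hence (1) holds and $\tilde w=g(\cdot,\tilde x)$.

(d) *Removal of the truncation.* It remains to show that $\tilde w_i(t)\in D_i$ for all $i$ and $t$. This holds at $t_0$ by consistency, and on $T_j$ for $i\notin J$ by (i).

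Let $\bar y$ be the projection of $\tilde y$ onto $[-L_0,L_0]^{n_y}$, and put $b=(\tilde y-\bar y)_J$. The other components of $\tilde y-\bar y$ vanish. Monotonicity and the choice of $L_0$ give $b_i(\tilde w_i-a_i)\le0$ for all $a\in D:=\prod_{i\in J}D_i$. Since $\dot{\tilde w}_J=\bar Mb+G_J(t,\tilde x,\bar y,u)$, Lemma 4.1 gives

$$(d/dt)V_D(\tilde w_J)\le-(\kappa/2)|b|_1+C_0.$$

If $\tilde w_i\notin D_i$, then $\tilde w_i\notin\operatorname{dom}\gamma_i$, so $|b_i|=L-L_0$ and the right side is negative. The distance therefore remains zero on each successive interval. Thus $\tilde q$ is a trial function with $\Delta(\tilde q)=0$. □

The multiplier $\lambda_g$ may jump when the index changes. For autonomous problems, there is an additional relation across such jumps.

**Corollary 4.1.** Under the hypotheses of Theorem 4.2, let the data and $\mathcal U$ be independent of $t$, and let the solution be a strong local minimum. Then, for large $L$, there are multipliers satisfying Theorem 3.1(ii)–(vi) and a constant $H_0$ such that $\mathcal H[t]=H_0$ a.e. and

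$$l_0+|\lambda_f(t_f)|+\sum_i\mu_i(T)+|H_0|>0.$$

**Proof.** Multiply $f_0$ and $f$ by a new control $v\in[1/2,2]$. Add a state $\tau$ with $\dot\tau=v$, $\tau(t_0)=t_0$, and $\tau(t_f)=t_f$. A change of time shows that the solution with $v=1$ is an $L$-local minimum of the new problem. The matrices $vM$ satisfy the hypotheses of Theorem 4.2, so Theorem 3.1 applies. The adjoint of $\tau$ is a constant $-H_0$, and condition (iv) for $v$ reads $\mathcal H[t]-H_0=0$. □

## 5. Example

For $a,b\in\mathbb R$, minimize

$$F=-b\,x(1)+\int_0^1(ay^2+bu)\,dt$$

subject to

$$\dot x=y+u,\qquad y\in-\mathrm{Sgn}(x),\qquad u\in\{0,2\},\qquad x(0)=0,$$

where $\mathrm{Sgn}(0)=[-1,1]$. We examine the sliding solution $(\hat x,\hat y,\hat u)=(0,0,0)$. Since $M=1$, Theorem 4.2 applies.

The problem can be solved directly. Every admissible state is nonnegative, because $\dot x\ge1$ where $x<0$. Almost everywhere on $\{x=0\}$, we have $y=u=0$. On $\{x>0\}$, we have $y=-1$ and $u=1+\dot x$. Hence

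$$F=(a+b)\operatorname{meas}\{t:x(t)>0\}.$$

The sliding solution is thus a global minimum if $a+b\ge0$. Otherwise, it is not an $L$-local minimum for any $L>2$.

Now apply Theorem 3.1. Condition (10) gives $\lambda_f(1)=-bl_0$, so we may take $l_0=1$ by (i). The Hamiltonian is

$$\mathcal H=ay^2+bu+(\lambda_f+\lambda_g)(y+u),$$

and (8) forces $\lambda_f+\lambda_g=0$. Conditions (i)–(v) hold for all $a,b$ with $\lambda_f=-b$ and $\lambda_g=b$. The minimum condition on the hidden constraint gives no information, since $(0,0)$ is the only allowed point with $y+u=0$.

In contrast, (13) with $y=-1$, $u_1=2$, and $u_2=0$ reads

$$(a+2b)+a\ge0.$$

The excursion condition therefore characterizes optimality in this example.

Neither of the natural pointwise conditions does so. Minimizing $\mathcal H$ over $u$ with $y=\hat y$ fixed, as for sweeping processes, requires $b\ge0$. Comparing with the actual response $y=-1$ to $u=2$ requires $a+2b\ge0$. For $(a,b)=(1,-1)$, both conditions fail at a global minimum. For $(a,b)=(-2,1)$, both hold at a nonoptimal solution.

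The case $(a,b)=(1,-1)$ also explains why Section 2 keeps the graph exact and penalizes the differential equations. If $\mathrm{Sgn}(x)$ is replaced by $\tanh(x/\varepsilon)$, a rapidly oscillating control with mean $1/2$ keeps $y$ near $-1/2$. Its cost is close to $-1/4$, whereas the true minimum is zero.

## 6. Conclusions

The local minimum principle for index-2 DAEs extends to nonlinear systems whose algebraic part consists of scalar monotone relations, provided the error bound of Assumption 1.1 holds. No information on the switching structure is needed. For such systems, the minimum condition has to account for the return to the sliding surface as well as the departure from it.

The multipliers may depend on the bound $L$. At times outside $O_i$ at which $i$ is not sliding, for instance on grazing arcs, we assert no equation for $\lambda_{g,i}$, and (E2)–(E3) restrict the excursions. For sweeping processes, Refs. 11 and 12 give a pointwise maximum condition on grazing arcs too, as well as a sign condition on the adjoint measure. We do not recover these two statements, and their nonlinear counterparts are left open here.
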